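\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rt}{\mathrm{root}}

\begin{document}

\title{Tournament Robustness without a Strongest Player:\\ The Price of Refining the Top Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A knockout tournament can be protected against manipulation by seeding each player at many leaves of the tournament tree. Efremenko, Molter, and Zehavi showed that for $n$ players, height $O(\log n+k)$ suffices to let a strongest player win although up to $k$ games on every leaf-to-root path are manipulated. They asked whether this height also suffices when no player beats all others.

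Their trees always produce a winner from the top cycle. We show that inside the top cycle, the manipulator can have complete control. Fix any strongly connected tournament graph $Q$ with at least three vertices, and consider any tree that protects a strongest player and has height $o(k\cdot\min\{\log n,\sqrt k\})$. Then there is an instance whose top cycle consists of classes that play each other as in $Q$ and in which, with probability $1-o(1)$ over a random seeding, the manipulator can choose the class of the winner. In particular, such a tree cannot guarantee an uncovered winner. For $k\ge\log^2 n$, the threshold $k\log n$ for this control is optimal up to a constant factor.

We prove two further results for worst-case seedings. For $k\ge\log n\log\log n$, the least height of a tree whose winner can never be changed is $\Theta(k\log n)$. Moreover, every construction of height $O(\log n+k)$ has instances, with $k=\Theta(\log n)$, in which the manipulator can crown a player who beats only $O(1)$ others.
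\end{abstract}

\section{Introduction}

In a \emph{knockout tournament}, players are placed at the leaves of a binary tree, every inner vertex is a game, and the winner of each game moves up. If a player may occupy several leaves, then the same object is known in social choice as a \emph{voting tree}~\cite{FPS11,IIL}. There, the players are alternatives and the games are majority votes.

Efremenko, Molter, and Zehavi~\cite{EMZ25} used repeated leaves as a defense against bribery. Their manipulator may reverse up to $k$ games on every leaf-to-root path. Starting from Berlekamp's codes for channels with feedback~\cite{Ber64}, they built trees of height about $1.44\log n+3k$ in which a \emph{strongest player}, one who beats everybody else, is certain to win. Hence, a constant fraction of the games on each path may be manipulated. (All logarithms have base two.)

\subsection{Robustness without a Strongest Player}

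A strongest player need not exist, and in voting its absence is the very reason why the choice of the tree matters. It is asked in~\cite{EMZ25} whether there are trees of height $O(\log n+k)$ that work without this assumption. It is also noted there that height $O(k\log n)$ is enough.

There are many ways in which a tree could be said to work. We could ask that manipulation never changes the winner. More modestly, we could let the manipulator change the winner, as long as every possible winner is a deserving one. A weak requirement of this kind is membership in the \emph{top cycle}, the smallest nonempty set of players who beat all remaining players. Social choice theory usually asks for more, for instance that the winner is \emph{uncovered}, that is, beats every rival directly or through one intermediary. We could also ask that the winner beats many players. Finally, we could draw the seeding at random and accept a probability of failure. The goal of this work is to find out which of these requirements can be met at height $O(\log n+k)$.

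\subsection{Main Technical Contribution}

The top cycle comes for free: every tree that protects a strongest player also keeps the winner inside the top cycle (Observation~\ref{obs:upper}). Our main result says that, below a much larger height, the tree has no say in which part of the top cycle wins. (The formal statement is Theorem~\ref{thm:main}.)

\begin{theorem}[{\bf Informal}]\label{thm:informal}
Fix a strongly connected tournament graph $Q$ on $q\ge3$ vertices and $\varepsilon>0$. There is $\delta>0$ such that the following holds for every tree that protects a strongest player against $k$ manipulations per path and has height at most $\delta k\cdot\min\{\log n,\sqrt k\}$. There is an instance with these two properties.
\begin{itemize}
\item {\bf [Shape.]} The top cycle consists of $q$ classes of players, which play each other as in $Q$.
\item {\bf [Control.]} With probability at least $1-\varepsilon$ over a random seeding, the manipulator can make the winner come from whichever class it likes.
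\end{itemize}
\end{theorem}

At height $(2k+1)\lceil\log n\rceil$, the manipulator can be denied any influence. Hence, the height bound in Theorem~\ref{thm:informal} is optimal up to a constant factor for $k\ge\log^2n$. For $k=\Theta(\log n)$, the range emphasized in~\cite{EMZ25}, the theorem applies up to height of order $\log^{3/2}n$, and so it covers every construction of height $O(\log n+k)$.

We obtain a dichotomy for the tournament solutions that select a strongest player and are insensitive to clones and losers (Corollary~\ref{cor:dichotomy}). If such a solution always contains the top cycle, then it can be guaranteed at height $O(\log n+k)$. Otherwise, it requires height $\Omega(k\cdot\min\{\log n,\sqrt k\})$, even with a random seeding. This lower bound holds for the uncovered set and for all its refinements, such as the Copeland, Banks, Slater, and bipartisan sets.

For worst-case seedings, we prove two more results. They apply to all trees.
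\begin{itemize}
\item {\bf [Three players suffice.]} A tree whose winner can never be changed has height $\Omega(k\cdot\min\{\log n,k/\log k\})$, even if the top cycle is promised to consist of three players (Theorem~\ref{thm:three}). For $k\ge\log n\log\log n$, the optimal height is therefore $\Theta(k\log n)$. In this range, the tolerable fraction of manipulated games is $\Theta(1/\log n)$.
\item {\bf [Very weak winners.]} There is an absolute constant $C$ such that if the height is at most $Dk$ and $k\ge2^{CD}\log n$, then in some instance the manipulator can crown a player who beats fewer than $2^{CD}$ others (Theorem~\ref{thm:weak}). This number does not depend on $n$.
\end{itemize}

\subsection{Comparison with Earlier Work}

The closest work is~\cite{EMZ25}, whose model we use. The lower bound on the height given there is $k$, and better lower bounds are posed as a further question. The error-correcting tournaments of Beygelzimer, Langford, and Ravikumar~\cite{BLR09} also resist adversarial errors, but they use a different format and again aim at a best player.

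A manipulated game is a gate that outputs an input of the adversary's choice. For Boolean formulas, such faults are called short-circuit errors. Kalai, Lewko, and Rao~\cite{KLR12} showed that every formula can be protected against a constant fraction of them on each path, and Braverman, Efremenko, Gelles, and Yitayew~\cite{BEGY} improved the fraction. Our results show that no such coding theorem holds for non-transitive games.

Without manipulation, voting trees do much better than the top cycle. The amendment agenda always selects an uncovered player~\cite{Ban85}. An ordinary bracket selects a player who beats $\lfloor\log n\rfloor$ others, and Iglesias, Ince, and Loh~\cite{IIL} raised this guarantee to $\Omega(\sqrt n)$. Fischer, Procaccia, and Samorodnitsky~\cite{FPS11} obtained a linear guarantee in expectation with random trees. Instances with three cyclically ordered classes are a familiar test case in this area~\cite{IIL,LW19}. We use such instances too, but hide them among losers at a density that the tree does not know.

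\subsection{Communication Protocols as a Tool for Lower Bounds}

The constructions of~\cite{EMZ25,KLR12} read a root-to-leaf path as the transcript of a noisy conversation. We use this view in the opposite direction. If a tree protects a set $Y$ of players, then it gives a sender a strategy to reach a leaf in $Y$ despite noise. We run this strategy, add a little random noise ourselves, and obtain a random descent in the tree.

Suppose that the manipulator cannot crown some class. We show first that this obstruction survives the descent almost undiminished, although the excluded class may move around a Hamiltonian cycle of $Q$. Second, if the descent is steered towards the excluded class, then it has to pass subtrees that reliably defeat this class. The noise makes it enter one of them, where it finds a new protected set to steer towards. Restarting in this way costs only a constant factor in the density of the hidden classes per $\Theta(k)$ steps. There are $\log n$ densities, so the descent goes on for $\Omega(k\log n)$ steps when $k$ is large.

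\section{Tournaments and Manipulation}

In this section, we recall the model of~\cite{EMZ25} and define the instances and the guarantees that we study.

\subsection{Knockout Tournaments}

A \emph{tournament tree} $T$ is a rooted full binary tree whose leaves are labeled with \emph{seed positions} from $[n]=\{1,\dots,n\}$. Every position occurs at least once, and it may occur many times. We write $T_v$ for the subtree rooted at a vertex $v$. A \emph{run} is a leaf-to-root path, and the \emph{height} of $T$ is the largest number of inner vertices on a run.

A \emph{winner function} specifies, for any two of the $n$ players, which one beats the other. A \emph{seeding} is a bijection between players and positions. Unless the seeding is random, we identify each player with its position.

In a \emph{conduction} of $T$, each leaf is won by the player seeded there, and each inner vertex is won by the winner of one of its two children. The game at an inner vertex is \emph{manipulated} if its two players are different and the one who is beaten advances. The conduction without manipulated games is called \emph{honest}. Given $k$, a player \emph{can be crowned} if it wins the root in some conduction with at most $k$ manipulated games on each run.

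\subsection{The Shape of the Top Cycle}

Let $Q$ be a strongly connected tournament graph on $q\ge3$ vertices, which we call \emph{colors}. A \emph{coloring} is a map $\chi:[n]\to Q\cup\{\bot\}$. A winner function \emph{follows} $\chi$ if players with different colors from $Q$ play each other as in $Q$, and all of them beat the players colored $\bot$. Games within one color are arbitrary. For $z\in Q$, we denote by $K_\chi(z)$ the set of players whose color beats $z$ in $Q$.

A winner function is \emph{$Q$-shaped} if it follows a coloring that uses every color of $Q$. Its top cycle is then the union of the \emph{classes} $\chi^{-1}(z)$ with $z\in Q$. Since top cycles are strongly connected, every winner function without a strongest player is $Q$-shaped, where $Q$ is its own top cycle.

\subsection{Manipulation Robustness}

A tree is \emph{$k$-robust} if, whenever there is a strongest player, nobody else can be crowned. It is \emph{$k$-stable} if, for every winner function, only one player can be crowned. The main theorem of~\cite{EMZ25} states that $k$-robust trees of height $O(\log n+k)$ exist for all $n$ and $k$.

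A \emph{tournament solution} $S$ assigns a nonempty set of players to every winner function. We consider the following problem.

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
Robust Guarantee of $S$\\[4pt]
Input: Integers $n$ and $k$.\\[2pt]
Task: Find a tournament tree of least height that \emph{guarantees} $S$ in the following sense. For every winner function, with probability at least $1/2$ over a uniformly random seeding, only members of $S$ can be crowned.
\end{minipage}}\end{center}

Allowing a failure probability makes our lower bounds stronger. The upper bounds hold for every seeding.

\section{Protection and Random Descents}\label{sec:tools}

In this section, we first measure how hard it is to make a player win a subtree. Then we prove the two lemmas on random descents that all our lower bounds share.

\subsection{Costs and Protection}

Fix a winner function. For a vertex $v$ and a set $Z$ of players, the \emph{cost} $c_v(Z)$ is the least $j$ such that a member of $Z$ wins some conduction of $T_v$ with at most $j$ manipulated games on each run of $T_v$. If no member of $Z$ occurs in $T_v$, then $c_v(Z)=\infty$.

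If the winner function follows $\chi$, then we write $c_v(z)$ for $c_v(\chi^{-1}(z))$. This number depends only on $\chi$. Indeed, we can transfer a conduction to any other winner function that follows $\chi$ by advancing the same colors and playing all games within a color honestly. This creates no new manipulated game.

\begin{lemma}\label{lem:cost}
Let $v$ be a vertex with children $u$ and $u'$.
\begin{enumerate}
\item[(a)] For every set $Z$, we have $c_v(Z)\le c_u(Z)+1$.
\item[(b)] If $c_u(z)<j\le c_v(z)$ under a coloring $\chi$, where $z\in Q$, then $c_{u'}([n]\setminus K_\chi(z))\ge j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), conduct $T_u$ optimally, conduct $T_{u'}$ honestly, and advance the winner of $u$.

If (b) fails, then with fewer than $j$ manipulations per run, we can make a player of color $z$ win $u$ and a player outside $K_\chi(z)$ win $u'$. The honest game between them is won by a player of color $z$. This contradicts $c_v(z)\ge j$.
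\end{proof}

The \emph{protection} $b_v(Y)$ of a set $Y\subseteq[n]$ depends only on the tree. For a leaf $v$, it is $\infty$ if the label of $v$ is in $Y$, and $0$ otherwise. For a vertex $v$ with children $u$ and $u'$, we set
\[
b_v(Y)=\min\bigl\{\max\{b_u(Y),b_{u'}(Y)\},\ \min\{b_u(Y),b_{u'}(Y)\}+1\bigr\}.
\]
This is the familiar recursion for communication with feedback~\cite{Ber64}. Intuitively, a sender who starts at $v$ can reach a leaf in $Y$ as long as fewer than $b_v(Y)$ of her steps are corrupted.

\begin{lemma}\label{lem:prot}
The protection has the following properties.
\begin{enumerate}
\item[(a)] It is monotone in $Y$. Both children of an inner vertex $v$ have protection at least $b_v(Y)-1$, and one has protection at least $b_v(Y)$. If $b_v(Y)\ge1$, then a member of $Y$ occurs in $T_v$.
\item[(b)] For every winner function, we have $c_v([n]\setminus Y)\le b_v(Y)$. Equality holds if all players in $Y$ beat all players outside $Y$.
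\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from the recursion.

For (b), write $c_v$ for $c_v([n]\setminus Y)$. At the leaves, $c_v=b_v(Y)$. At an inner vertex, we have $c_v\le\min\{c_u,c_{u'}\}+1$ by Lemma~\ref{lem:cost}(a). We also have $c_v\le\max\{c_u,c_{u'}\}$, since an outsider wins $v$ if outsiders win both children. If $Y$ beats all outsiders, then an outsider can win $v$ only by a manipulation at $v$ or by meeting another outsider, and so the smaller of the two bounds is attained. The claim follows by induction.
\end{proof}

We call a position $y$ \emph{protected} if $b_{\rt}(\{y\})>k$. By Lemma~\ref{lem:prot}(b), this means exactly that a strongest player seeded at $y$ is certain to win. In particular, a tree is $k$-robust if and only if all its positions are protected. We now record the two upper bounds. The second one is the $O(k\log n)$ bound mentioned in~\cite{EMZ25}.

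\begin{observation}\label{obs:upper}
In a $k$-robust tree, only members of the top cycle can be crowned. Moreover, for all $n$ and $k$ there is a $k$-stable tree of height at most $(2k+1)\lceil\log n\rceil$.
\end{observation}
\begin{proof}
Let $Y$ be the top cycle and let $y\in Y$. Then $c_{\rt}([n]\setminus Y)=b_{\rt}(Y)\ge b_{\rt}(\{y\})>k$.

For the second claim, take a complete binary tree of height $2k+1$. Label a leaf with $1$ if the path to it has more left turns than right turns, and with $2$ otherwise. By induction from the leaves, a vertex reached with $i$ right turns has protection at least $k+1-i$ for $\{1\}$. By symmetry, both positions are protected, and so this two-player tree is $k$-stable. If we substitute two $k$-stable trees for the two labels, then the result is again $k$-stable, because every copy outputs its honest winner. We apply this at each level of an ordinary bracket.
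\end{proof}

\subsection{Tracking an Excluded Color}

For the remainder of Section~\ref{sec:tools}, we fix positive integers $W$ and $M$ such that
\[
k\ge4W\qquad\text{and}\qquad T\text{ has height at most }MW.
\]
We also fix a Hamiltonian cycle of $Q$. It exists because every strongly connected tournament graph on at least three vertices has one~\cite{Cam59}. We denote the successor of $z$ on this cycle by $z^+$, so $z$ beats $z^+$.

A coloring is \emph{blocked} if $c_{\rt}(z)\ge k$ for some $z\in Q$. If a coloring is not blocked, then each color of $Q$ has a player who can be crowned. A \emph{descent} is a path that starts at the root and moves to a child in each step. It may stop anywhere.

Along a descent, we \emph{track} a blocked coloring $\chi$ as follows. We keep a \emph{target} $z\in Q$ and a \emph{level} $j$ such that $c_v(z)\ge j$ at the current vertex $v$. Initially, $j=k$ and $z$ is a color that witnesses that $\chi$ is blocked. The step from $v$ is \emph{critical} if $v$ has a child $u$ with $c_u(z)<j$. Other steps change neither the target nor the level. In a critical step, Lemmas~\ref{lem:cost}(b) and~\ref{lem:prot}(b) show that the other child $u'$ satisfies
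\begin{equation}\label{eq:critical}
c_{u'}(z)\ge j,\qquad c_{u'}(z^+)\ge j,\qquad c_{u'}(\bot)\ge j,\qquad b_{u'}(K_\chi(z))\ge j.
\end{equation}
There are two cases.
\begin{itemize}
\item If the descent moves to $u'$, then the step is a \emph{success}. We replace the target by $z^+$.
\item If the descent moves to $u$, then the step is a \emph{failure}. We decrease the level by one, which is enough by Lemma~\ref{lem:cost}(a).
\end{itemize}
After more than $W$ failures, we call $\chi$ \emph{lost} and stop tracking it. As long as a blocked coloring is not lost, some color of $Q$ has cost at least $k-W\ge3W$ at the current vertex.

\begin{lemma}\label{lem:track}
Let $0<\lambda\le1/2$ with $\lambda W\ge4qM$. Consider a random descent in which some steps are declared \emph{fair} before they are taken. Assume that in each fair step, given the past, each child is chosen with probability at least $\lambda$. Then for every blocked coloring, the probability that at least $W/2$ fair steps are failures is at most $e^{-\lambda W/16}$.
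\end{lemma}
\begin{proof}
We claim that any $W$ consecutive steps contain fewer than $q-1$ successes. Suppose otherwise, and let $u'$ be the vertex entered by the $(q-1)$th of them. By~\eqref{eq:critical}, the honest winner of $u'$ has a color $y\in Q$. By Lemma~\ref{lem:cost}(a), the cost of $y$ is at most $W$ at $u'$ and at all earlier vertices of these $W$ steps. However, the target has run through all $q$ colors at these vertices. Hence, $y$ had cost at least $3W$ at one of them, which is a contradiction.

It follows that the whole descent contains at most $qM$ successes. Let $r=\lceil W/2\rceil$. If $r$ fair steps are failures, then there are at least $r$ fair critical steps, and the first $r$ of them contain at most $qM\le\lambda r/2$ successes. Each of these steps is a success with conditional probability at least $\lambda$. By comparison with a binomial distribution and the Chernoff bound, this event has probability at most $e^{-\lambda r/8}\le e^{-\lambda W/16}$.
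\end{proof}

\subsection{Renewing the Protection}

Let $v$ be a vertex, let $Y$ be a set with $b_v(Y)\ge W$, let $R\ge1$ be an integer, and let $\lambda=1/(4R)$. For each inner vertex, fix a child whose protection for $Y$ is at least that of the vertex itself. The \emph{$Y$-guided descent} from $v$ moves to this child with probability $1-\lambda$, and it \emph{deviates} to the other child with probability $\lambda$. It ends after $RW$ steps or at a leaf, whichever comes first. We denote by $u_m$ the vertex reached after $mW$ steps, if there are that many steps.

Intuitively, the next lemma says that if $Y$ is a protected class that cannot win, then the descent finds protection for the players who beat $Y$.

\begin{lemma}\label{lem:phase}
Let $z\in Q$, and let $\nu$ be a probability distribution on colorings $\chi$ that all satisfy $\chi^{-1}(z)=Y$ and $c_v(z)\ge3W$. With probability at least $1-3e^{-\lambda W}$, the $Y$-guided descent has one of the following outcomes.
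\begin{enumerate}
\item[(A)] For some $m\in\{1,\dots,R\}$, the vertex $u_m$ exists and $\nu\bigl(b_{u_m}(K_\chi(z))\ge W\bigr)\ge2^{-m-2}$.
\item[(B)] The vertex $u_R$ exists and is not a leaf, $b_{u_R}(Y)\ge1$, and $\nu\bigl(c_{u_R}(z)\ge1\bigr)\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability of $W$ or more deviations is at most $\binom{RW}{W}\lambda^W\le(e/4)^W\le e^{-\lambda W}$.

We say that a vertex $u$ \emph{catches} $\chi$ if $b_u(K_\chi(z))\ge2W$. A step is an \emph{opportunity} for $\chi$ if one of the two available children catches $\chi$. The coloring $\chi$ is \emph{missed} if it has at least $W$ opportunities, but no step enters a vertex that catches it. A fixed coloring is missed with probability at most $(1-\lambda)^W\le e^{-\lambda W}$. By Markov's inequality, the missed colorings have $\nu$-measure at most $1/2$, except with probability $2e^{-\lambda W}$.

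Now assume that there are fewer than $W$ deviations and that the missed colorings have measure at most $1/2$. Let $u$ be the last vertex of the descent. Then $b_u(Y)\ge1$. In particular, if $u$ is a leaf, then its label is in $Y$ and $c_u(z)=0$. Hence, if $\nu(c_u(z)\ge1)\ge1/4$, then (B) holds.

Otherwise, the colorings that have $c_u(z)=0$ and are not missed have measure more than $1/4$. Let $\chi$ be one of them. Along the descent, the cost of $z$ falls from at least $3W$ to $0$, and it falls by at most one per step. For each $j\in\{2W+1,\dots,3W\}$, consider the first step in which it falls below $j$. These $W$ steps are distinct, and each is an opportunity by Lemmas~\ref{lem:cost}(b) and~\ref{lem:prot}(b). Since $\chi$ is not missed, some step enters a vertex that catches $\chi$.

Let this be step $i$, where $(m-1)W<i\le mW$. From then until step $mW$, the protection of $K_\chi(z)$ stays at least $W$. The descent cannot reach a leaf in this period, because the label of that leaf would belong to both $Y$ and $K_\chi(z)$, which are disjoint. Hence, $u_m$ exists and $b_{u_m}(K_\chi(z))\ge W$. Thus colorings of total measure more than $1/4=\sum_{m\ge1}2^{-m-2}$ each have such an index $m$, and (A) follows.
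\end{proof}

A \emph{phase} is a guided descent that is stopped at the first vertex $u_m$ satisfying (A), if there is one. The phase \emph{breaks down} if it has neither outcome. All steps of a phase are fair, and a phase that does not break down has at least $W$ steps. Note that a phase depends on the distribution $\nu$, but not on a sample from it.

\section{Limits of Tournament Robustness}

We start with top cycles of three players and worst-case seedings. Then we prove the main theorem, for arbitrary shapes and random seedings. Finally, we use the first result to crown a player with very few wins.

\subsection{The Case of Three Players}

In this subsection, $Q$ is the directed triangle. We will prove the following.

\begin{theorem}\label{thm:three}
There is a constant $\delta>0$ such that the following holds for all $n\ge3$ and $k\ge2$. Let $T$ be a tournament tree with $n$ positions and height at most $\delta k\cdot\min\{\log n,k/\log k\}$. Then there is a winner function whose top cycle consists of three players, each of whom can be crowned.
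\end{theorem}

A \emph{triple in $X$} is a coloring that gives each of the three colors to exactly one position, takes these positions from $X$, and gives $\bot$ to all other positions.

\begin{lemma}\label{lem:three}
There is a constant $C_0$ with the following property. Let $M\ge2$ and $W\ge C_0M\log M$ be integers, let $T$ be a tournament tree of height at most $MW$, and let $X_0$ be a set of $2^{22M+2}$ positions of $T$. Then there is a triple in $X_0$ under which all three colors have cost less than $4W$ at the root.
\end{lemma}
\begin{proof}
We use Section~\ref{sec:tools} with $k=4W$, and we suppose for a contradiction that every triple in $X_0$ is blocked. Let
\[
R=\lceil\log M\rceil,\qquad\lambda=\frac1{4R},\qquad s=\Bigl\lfloor\frac W{6M}\Bigr\rfloor.
\]
We have $\lambda W\ge C_0M/8$. For large $C_0$, Lemma~\ref{lem:track} applies and $s\ge W/(12M)$.

We build a random descent in stages. We maintain a shrinking set $X$, initially $X_0$, all of whose members occur in $T_v$, where $v$ is the current vertex. We stop if $|X|<3$, if a triple in $X$ is lost, or if a phase breaks down.

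Each stage starts with the following choice. For every triple $\chi$ in $X$, pick a color $z$ with $c_v(z)\ge3W$, and record $(z,g,y)$, where $\chi^{-1}(z)=\{g\}$ and $K_\chi(z)=\{y\}$. There are $|X|(|X|-1)(|X|-2)$ triples, and each record comes from at most $|X|-2$ of them. Hence, one of the $3|X|$ pairs $(z,g)$ is recorded with at least $(|X|-1)/3\ge|X|/5$ different players $y$. Fix this pair, let $X_1$ be the set of these players, and for each $y\in X_1$ fix a triple $\chi_y$ with record $(z,g,y)$. The stage is now of one of two kinds.

\medskip\noindent\emph{Jumps.} The first stage is a jump, and so is every stage that follows outcome (B). Fix a path from $v$ to a leaf labeled $g$. The siblings of its vertices other than $v$ are called \emph{side vertices}, and we order them from the top. Under $\chi_y$, the cost of $z$ falls from at least $3W$ to $0$ along this path. As in the proof of Lemma~\ref{lem:phase}, at least $W\ge s$ side vertices $u$ therefore have $b_u(\{y\})\ge W$.

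Let each $y\in X_1$ mark the first $s$ side vertices with this property. There are at most $MW$ side vertices, so one of them, say $u$, is marked by at least $s|X_1|/(MW)\ge|X|/(60M^2)$ players. We descend to $u$ and replace $X$ by the set of these players. The steps of a jump are not declared fair.

A triple in the new set $X$ suffers at most $3s$ failures in this jump. Indeed, consider a failure before the last step. By~\eqref{eq:critical}, the side vertex of this step has protection at least $W$ for one of the three players of the triple. Each of them has fewer than $s$ such side vertices before $u$.

\medskip\noindent\emph{Phases.} Every other stage is a phase with $Y=\{g\}$, where $\nu$ is uniform on $\{\chi_y:y\in X_1\}$. If it stops at $u_m$ with outcome (A), then we replace $X$ by $\{y\in X_1:b_{u_m}(\{y\})\ge W\}$. Otherwise, if it has outcome (B), then we replace $X$ by the set of all $y\in X_1$ such that $c_{u_R}(z)\ge1$ under $\chi_y$. Each such $y$ occurs in $T_{u_R}$, because $g$ occurs there, does not win honestly, and is beaten only by $y$.

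After a jump and after outcome (A), every member of $X$ has protection at least $W$. Hence, each phase starts with $b_v(\{g\})\ge W$, as Lemma~\ref{lem:phase} requires.

\medskip
We now show that the process can go on forever, which is impossible in a finite tree. Every stage starts at an inner vertex, so there are at most $M$ phases and at most $M$ jumps. By Lemmas~\ref{lem:track} and~\ref{lem:phase}, the probability that a phase breaks down or that some triple in $X_0$ has at least $W/2$ fair failures is at most
\[
3Me^{-\lambda W}+|X_0|^3e^{-\lambda W/16}.
\]
This is less than one if $C_0$ is large. Fix a descent in which neither event occurs. A triple in the current set $X$ has suffered at most $3sM\le W/2$ failures in jumps, and so it is not lost.

It remains to bound $|X|$. A phase of $mW$ steps shrinks $X$ by a factor of at most $5\cdot2^{m+2}\le2^{6m}$, so all phases together account for a factor of at most $2^{6M}$. A jump shrinks $X$ by a factor of at most $60M^2\le2^{8R}$. The first jump thus accounts for at most $2^{8M}$. Each further jump follows a phase of $RW$ steps, so together these account for at most $2^{8M}$. Hence, we always have $|X|\ge2^{-22M}|X_0|=4$. None of the three stopping conditions is ever met, which is the desired contradiction.
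\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $h$ be the height of $T$. If $h\le k$, then every player can be crowned. Otherwise, both $\log n$ and $k/\log k$ exceed $1/\delta$. Let $W=\lfloor k/4\rfloor$ and $M=\lceil h/W\rceil$. For small $\delta$, we have $W\ge k/5$ and $2\le M\le6h/k$. Hence, $22M+2\le\log n$ and $C_0M\log M\le6\delta C_0k\le W$. The theorem now follows from Lemma~\ref{lem:three}.
\end{proof}

Together with Observation~\ref{obs:upper}, this gives the following.

\begin{corollary}
For $n\ge16$ and $k\ge\log n\log\log n$, the least height of a $k$-stable tournament tree with $n$ positions is $\Theta(k\log n)$.
\end{corollary}

\subsection{The General Case}

The three players above are chosen with knowledge of the seeding. We now prove the main theorem, in which the winner function is fixed first. It allows any random choice of the tree and the seeding. A fixed $k$-robust tree with a uniformly random seeding is a special case.

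\begin{theorem}\label{thm:main}
For all $q\ge3$ and $0<\varepsilon<1$, there is $\delta>0$ such that the following holds for all $n\ge2$, all $k\ge1$, and every strongly connected tournament graph $Q$ on $q$ vertices. Let a tournament tree $T$ with $n$ positions and a seeding be drawn from an arbitrary joint distribution. Assume that $T$ always has at least $n/2$ protected positions and height at most
\[
\delta k\cdot\min\{\log n,\sqrt k\}.
\]
Then there is a $Q$-shaped winner function such that, with probability at least $1-\varepsilon$, each of its $q$ classes contains a player who can be crowned.
\end{theorem}

We start by describing a distribution on colorings that does not depend on the tree. Let $L=\lfloor\log n\rfloor$. A \emph{scale} is an integer $x\in\{0,\dots,L\}$, and its \emph{density} is $p_x=2^x/n$. Under the distribution $\mu_x$, the positions are colored independently. Each receives each color of $Q$ with probability $p_x/q$, and $\bot$ with probability $1-p_x$. Let $\mu$ be the average of $\mu_0,\dots,\mu_L$.

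\begin{lemma}\label{lem:main}
If $\delta=\delta(q,\varepsilon)$ is small enough, then for every tree $T$ as in Theorem~\ref{thm:main}, the blocked colorings have $\mu$-measure at most $\varepsilon$.
\end{lemma}
\begin{proof}
Let $h$ be the height of $T$. We have $h>k$, since otherwise every player could be crowned and no position would be protected. Hence, $\sqrt k>1/\delta$. Let
\[
W=\lfloor k/4\rfloor,\quad M=\lceil h/W\rceil,\quad R=M,\quad\lambda=\frac1{4M},\quad\eta=\frac\varepsilon{6q},\quad d=\Bigl\lceil\log\frac{8q}{\eta^2}\Bigr\rceil.
\]
For small $\delta$, we have $W\ge k/5$ and $M\le6h/k\le6\delta\min\{\log n,\sqrt k\}$. It follows that $\lambda W\ge M/(720\delta^2)$. We can therefore choose $\delta$, depending only on $q$ and $\varepsilon$, such that
\begin{equation}\label{eq:par}
\lambda W\ge4qM,\qquad3Me^{-\lambda W}<\frac12,\qquad e^{-\lambda W/16}\le\frac\varepsilon6,\qquad3dM\le\frac\varepsilon3(L+1).
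\end{equation}

Let $\pi_v(p)$ be the probability that $b_v(Y)\ge W$, where $Y$ contains each position independently with probability $p$. The union of $r$ independent such sets is a random set of the same kind with density at most $rp$. Since the protection is monotone, we get
\begin{equation}\label{eq:amp}
1-\pi_v(p')\le(1-\pi_v(p))^{\lfloor p'/p\rfloor}\qquad\text{for }0<p\le p'\le1.
\end{equation}
We use two notions.
\begin{itemize}
\item A vertex $v$ is \emph{ready} for scale $x$ if $\pi_v(p_x/q)\ge1-\eta$.
\item A scale $x$ is \emph{alive} at $v$ if, with $\mu_x$-probability at least $\varepsilon/3$, some $z\in Q$ has $c_v(z)\ge3W$.
\end{itemize}

\noindent\emph{The descent.} We build a random descent from phases. We maintain a threshold $t$ such that the current vertex $v$ is ready for all scales $x\ge t$. Initially, $t=d$. Indeed, for $x\ge d$, a random set of density $p_x/q$ avoids all protected positions with probability at most $\exp(-2^x/(2q))\le\eta$.

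If no scale $x\ge t$ is alive at $v$, then we stop. Otherwise, let $x$ be the least such scale. Since $\varepsilon/3=2q\eta$, there is a color $z$ with $\mu_x(c_v(z)\ge3W)\ge2\eta$. Since $v$ is ready for $x$, we have
\[
\mu_x\bigl(c_v(z)\ge3W\text{ and }b_v(\chi^{-1}(z))\ge W\bigr)\ge\eta.
\]
Hence, there is a set $Y$ with $b_v(Y)\ge W$ and
\begin{equation}\label{eq:cond}
\mu_x\bigl(c_v(z)\ge3W\bigm|\chi^{-1}(z)=Y\bigr)\ge\eta.
\end{equation}
In particular, $v$ is not a leaf. Let $\nu$ be the distribution $\mu_x$ conditioned on both $\chi^{-1}(z)=Y$ and $c_v(z)\ge3W$. We run a phase with $Y$, $z$, and $\nu$, and we stop if it breaks down. Outcome (B) is impossible, because $h\le RW$. So assume that the phase stops at $u_m$ with outcome (A). We continue from $u_m$ with the new threshold $t=x+m+d$.

We have to check that $u_m$ is ready for every scale $x'\ge x+m+d$. Condition $\mu_x$ only on $\chi^{-1}(z)=Y$. Then the positions belong to $K_\chi(z)$ independently, each with probability at most
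\[
\frac{(q-1)p_x/q}{1-p_x/q}\le p_x.
\]
By~\eqref{eq:cond} and (A), this set has protection at least $W$ at $u_m$ with probability at least $\eta2^{-m-2}$. By monotonicity, $\pi_{u_m}(p_x)\ge\eta2^{-m-2}$. Moreover, $\lfloor p_{x'}/(qp_x)\rfloor\ge2^{m+d-1}/q$. Now~\eqref{eq:amp} gives
\[
1-\pi_{u_m}(p_{x'}/q)\le\exp\bigl(-\eta2^{d-3}/q\bigr)\le e^{-1/\eta}\le\eta,
\]
as required.

\medskip\noindent\emph{Choosing a good descent.} There are at most $M$ phases. By Lemma~\ref{lem:phase} and~\eqref{eq:par}, the probability that one of them breaks down is less than $1/2$. All steps are fair, so by Lemma~\ref{lem:track} each blocked coloring is lost with probability at most $\varepsilon/6$. By Markov's inequality, the lost colorings have $\mu$-measure more than $\varepsilon/3$ with probability at most $1/2$. Hence, we can fix a descent in which no phase breaks down and $\mu(\text{lost})\le\varepsilon/3$.

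\medskip\noindent\emph{Counting scales.} Suppose that the $i$th phase of this descent uses scale $x_i$ and has $m_iW$ steps. Call a scale \emph{skipped} if it is less than $d$ or lies in one of the intervals $[x_i,x_i+m_i+d)$. Since $\sum_im_i\le M$, at most $d+M+dM\le3dM$ scales are skipped. By~\eqref{eq:par}, this is at most an $\varepsilon/3$ fraction of all scales.

Every other scale $x$ was found not to be alive at some vertex $v$ of the descent, either when the next scale was chosen or when the descent stopped. Every blocked coloring that is not lost has a color of cost at least $3W$ at $v$. Hence, $\mu_x(\text{blocked})\le\varepsilon/3+\mu_x(\text{lost})$. Averaging over all scales, we conclude that
\[
\mu(\text{blocked})\le\frac\varepsilon3+\frac\varepsilon3+\mu(\text{lost})\le\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Color the players according to $\mu$, independently of the tree and the seeding. For every seeding, the induced coloring of the positions again has distribution $\mu$. By Lemma~\ref{lem:main}, it is blocked with probability at most $\varepsilon$. Hence, some fixed coloring of the players is blocked with probability at most $\varepsilon$ over the tree and the seeding. This coloring uses every color of $Q$, since an unused color always has infinite cost. Any winner function that follows it has the claimed property.
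\end{proof}

We now translate the theorem into the language of tournament solutions. All solutions $S$ below are assumed to select only the strongest player whenever there is one. We say that $S$ \emph{excludes a class} if there are $Q$ and $z\in Q$ such that $S$ contains no player of class $z$ for any $Q$-shaped winner function. We say that $S$ is \emph{insensitive to clones and losers} if, for all $Q$ and $z\in Q$, it contains a player of class $z$ either for all $Q$-shaped winner functions or for none.

\begin{corollary}\label{cor:dichotomy}
If $S$ excludes a class, then every tree that guarantees $S$ has height $\Omega(k\cdot\min\{\log n,\sqrt k\})$, where the constant depends only on $S$. If $S$ is insensitive to clones and losers, then either this lower bound holds, or $S$ always contains the top cycle and can be guaranteed at height $O(\log n+k)$.
\end{corollary}
\begin{proof}
A strongest player is seeded at a uniformly random position. Hence, a tree that guarantees $S$ has at least $n/2$ protected positions. If its height were at most $\delta(q,1/3)\,k\cdot\min\{\log n,\sqrt k\}$, then by Theorem~\ref{thm:main} a player of the excluded class could be crowned with probability at least $2/3$. This proves the first claim.

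Now let $S$ be insensitive to clones and losers. If $S$ omits a member $z$ of the top cycle $Q$ of some winner function, then it excludes the class $z$. Otherwise, the $k$-robust trees of~\cite{EMZ25} guarantee $S$ by Observation~\ref{obs:upper}.
\end{proof}

For example, fix $r\ge2$, and let $S$ consist of the players who reach every other player by a chain of at most $r$ wins. Let $Q$ have vertices $1,\dots,r+2$, where $i$ beats $i+1$, and $j$ beats $i$ whenever $j\ge i+2$. This graph is strongly connected. A player of class $1$ needs at least $r+1$ wins to reach class $r+2$, so $S$ excludes class $1$. For $r=2$, the solution $S$ is the uncovered set. The Copeland, Banks, Slater, and bipartisan sets are contained in the uncovered set~\cite{BBH16}, and hence the lower bound applies to each of them.

\subsection{Winners with Few Wins}

In the instances above, every member of the top cycle still beats all players colored $\bot$, and these may be the vast majority. One might therefore hope for a low tree whose winner at least beats many players. We will prove the following, for worst-case seedings.

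\begin{theorem}\label{thm:weak}
There is a constant $C$ such that the following holds for all integers $D\ge1$, $n\ge2$, and $k\ge2^{CD}\log n$. For every tournament tree with $n$ positions and height at most $Dk$, there is a winner function under which a player who beats fewer than $2^{CD}$ others can be crowned.
\end{theorem}
\begin{proof}
Let
\[
W=\lfloor k/6\rfloor,\qquad M=7D,\qquad\theta=2^{22M+2},\qquad N=(2M+3)\theta.
\]
For large $C$, we have $N\le2^{CD}$, the height is at most $MW$, and
\[
W\ge C_0M\log M,\qquad W\ge24M,\qquad(4n)^Ne^{-W/32}<1.
\]
We may assume that $n>N$. Suppose for a contradiction that no player who beats fewer than $N$ others can ever be crowned.

Let $Q$ be the triangle with the colors rock, paper, and scissors. Let $\mathcal C$ be the set of colorings in which all but at most $N$ positions have the color paper. Then $|\mathcal C|\le(4n)^N$. Under such a coloring, a rock player beats fewer than $N$ others. Hence, all colorings in $\mathcal C$ are blocked. Our aim is to reach a subtree with so few positions that $\mathcal C$ can color them freely, and then to apply Lemma~\ref{lem:three}.

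We build a random descent in rounds, and we maintain a set $Z$ of \emph{discarded} positions, which is initially empty. Suppose that a round starts at $v$. We call the vertices of $T_v$ at distance at most $W$ from $v$ \emph{near}. For a near vertex $u$, let $P(u)$ be the set of positions that occur in $T_u$ and are not in $Z$ at the start of the round. The round proceeds as follows.
\begin{enumerate}
\item If $|P(v)|<\theta$, then we abort.
\item If some near vertex $u$ has $\theta\le|P(u)|\le3\theta$, then we stop.
\item Otherwise, each near vertex $u$ is \emph{small}, with $|P(u)|<\theta$, or \emph{large}, with $|P(u)|>3\theta$, and $v$ is large. We add the sets $P(u)$ of all small vertices to $Z$.
\item We take $W$ steps through large vertices. This is possible, since a large vertex has a child with at least half of its undiscarded positions. If both children are large, then we choose one uniformly and declare the step fair. Otherwise, the step is \emph{forced}.
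\end{enumerate}
By Lemma~\ref{lem:track} with $\lambda=1/2$ and a union bound, we can fix a descent in which every coloring in $\mathcal C$ has fewer than $W/2$ fair failures.

Consider a coloring in $\mathcal C$ that gives $\bot$ to all currently discarded positions. In each forced step so far, the child that was not chosen contains only such positions, and so $\bot$ has cost $0$ there. By~\eqref{eq:critical}, that step was not a failure. Hence, the coloring is not lost. We obtain the following fact for the vertex $v$ and the set $Z$ at the start of any round:
\begin{equation}\label{eq:alive}
\text{if }\chi\in\mathcal C\text{ and }Z\subseteq\chi^{-1}(\bot),\text{ then }c_v(z)\ge k-W\ge5W\text{ for some }z\in Q.
\end{equation}

We claim that each round discards fewer than $2\theta$ positions. There are at most $M$ complete rounds, so by induction $|Z|\le2M\theta$ at the start of the round. If the claim fails, then a minimal family of small vertices whose sets cover the newly discarded positions has at least three members $v_1,v_2,v_3$. By minimality, each $P(v_i)$ contains a position $y_i$ that lies in neither of the other two sets. Give $y_1,y_2,y_3$ the three colors, give $\bot$ to the rest of $Z\cup P(v_1)\cup P(v_2)\cup P(v_3)$, and give paper to all other positions. This coloring is in $\mathcal C$, and $y_i$ wins $v_i$ honestly. By Lemma~\ref{lem:cost}(a), all three colors have cost at most $W$ at $v$. This contradicts~\eqref{eq:alive} and proves the claim.

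Each complete round ends at a large vertex, so by the claim the next round starts with $|P(v)|>\theta$. The first round does so too, since $n>N$. Hence, we never abort, and eventually we stop with a near vertex $u$ such that $\theta\le|P(u)|\le3\theta$.

By Lemma~\ref{lem:three}, applied to $T_u$, there is a triple in $P(u)$ under which all three colors have cost less than $4W$ at $u$. Give $\bot$ to the rest of $Z\cup P(u)$ and paper to all other positions. This coloring is in $\mathcal C$, and it agrees with the triple on $T_u$. Hence, all three colors have cost less than $5W$ at $v$. This contradicts~\eqref{eq:alive} and finishes the proof.
\end{proof}

Suppose that a construction has height at most $a(\log n+k)$ for all $n$ and $k$, where $a$ is a constant. Then Theorem~\ref{thm:weak} applies with $D=\lceil2a\rceil$ and $k=\lceil2^{CD}\log n\rceil$. Hence, already for some $k=\Theta(\log n)$, the manipulator can crown a player who beats only a constant number of others.

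\section{Conclusion}

We answered the question of Efremenko, Molter, and Zehavi~\cite{EMZ25} on tournaments without a strongest player, for each of the requirements discussed in the introduction. Constructions of height $O(\log n+k)$ can keep the winner in the top cycle. Even with a random seeding, they cannot fix the winner, keep it in the uncovered set, or exclude any class of a top cycle of fixed shape. For worst-case seedings, they cannot guarantee a growing number of wins either. Several questions remain.
\begin{itemize}
\item Our bounds are tight for $k\ge\log n\log\log n$ with worst-case seedings and for $k\ge\log^2n$ with random seedings. What are the optimal heights for smaller $k$, and does a random seeding help there?
\item Our manipulator uses its budget on many runs at once. What can be guaranteed if at most $k$ games are manipulated in total?
\item Our proofs use that only winners advance. Can formats in which losers also move on, as in double elimination, avoid the lower bounds?
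\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ban85}
J.~S. Banks.
Sophisticated voting outcomes and agenda control.
\emph{Social Choice and Welfare}, 1:295--306, 1985.

\bibitem{Ber64}
E.~R. Berlekamp.
\emph{Block Coding with Noiseless Feedback}.
PhD thesis, Massachusetts Institute of Technology, 1964.

\bibitem{BLR09}
A.~Beygelzimer, J.~Langford, and P.~Ravikumar.
Error-correcting tournaments.
arXiv:0902.3176, 2009.

\bibitem{BBH16}
F.~Brandt, M.~Brill, and P.~Harrenstein.
Tournament solutions.
In \emph{Handbook of Computational Social Choice}, chapter~3. Cambridge University Press, 2016.

\bibitem{BEGY}
M.~Braverman, K.~Efremenko, R.~Gelles, and M.~A. Yitayew.
Optimal short-circuit resilient formulas.
arXiv:1807.05014, 2018.

\bibitem{Cam59}
P.~Camion.
Chemins et circuits hamiltoniens des graphes complets.
\emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 249:2151--2152, 1959.

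\bibitem{EMZ25}
K.~Efremenko, H.~Molter, and M.~Zehavi.
Tournament robustness via redundancy.
arXiv:2506.03701, 2025.

\bibitem{FPS11}
F.~Fischer, A.~D. Procaccia, and A.~Samorodnitsky.
A new perspective on implementation by voting trees.
\emph{Random Structures and Algorithms}, 39:59--82, 2011.

\bibitem{IIL}
J.~Iglesias, N.~Ince, and P.-S. Loh.
Computing with voting trees.
arXiv:1211.0515, 2012.

\bibitem{KLR12}
Y.~T. Kalai, A.~Lewko, and A.~Rao.
Formulas resilient to short-circuit errors.
In \emph{Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science (FOCS)}, 2012.

\bibitem{LW19}
J.~Long and A.~Z. Wagner.
The performance guarantee of randomized perfect voting trees.
arXiv:1905.03145, 2019.

\end{thebibliography}

\end{document}
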